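# INVERSE STABILITY FOR STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

We ask how much of a probability measure can be recovered from the optimal values or optimal solutions of a recourse problem as the first-stage costs vary. We treat complete linear recourse with random right-hand side and a dual feasible set with interior points. For every such model, the expected recourse function determines exactly the marginals of the measure on a finite family of subspaces. For measures supported in a fixed ball interior to the first-stage feasible set, the Wasserstein distance of each such marginal is bounded by a power $1/\gamma$ of the distance between optimal values, and we find the best exponent. The number $\gamma$ is rational but need not be an integer. For optimal solutions, with quadratic first-stage costs and one of the two measures having a bounded density, the best exponent is $1/(\gamma-1)$. If the columns of the recourse matrix are in general position, the whole measure is determined. With $s\ge3$ rows, we then have $\gamma=s+1$ if the dual feasible set is a simplex and $\gamma\ge s+2$ otherwise.

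**Keywords:** Stochastic programs with recourse, inverse stability, probability metrics, marginal distributions, adjoint polynomials.

## 1. Introduction

Stability theory shows that a small error in the distribution does little harm to a stochastic program. For linear recourse with random right-hand side, Römisch and Schultz [11] proved that optimal values are locally Lipschitzian in the Wasserstein metric $W_1$. Under strong convexity, they obtained Hölder continuity of solution sets with exponent $1/2$. They also observed that separable models depend only on one-dimensional marginals (remark 2.11 in [11]).

This suggests the opposite question. Suppose that two distributions give nearly the same optimal values, or solutions, whatever the linear first-stage costs are. In what sense must they agree, and how closely? The answer decides whether a distribution can be inferred from observed decisions. It also shows how poor in $W_1$ an approximation can be while remaining accurate for the optimization problem. We give the answer for all complete recourse models with random right-hand side whose dual feasible set $D$ has interior points, taking the tender as first-stage variable.

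In section 2 we attach to the model a finite family $\mathscr S$ of subspaces. Two measures with finite first moments have the same expected recourse function if and only if their marginals $\mu_S,\nu_S$ agree for all $S\in\mathscr S$.

Section 3 contains the quantitative results. Let $d_{\rm val}$ be the largest difference of optimal values. For measures in a fixed ball interior to the feasible set, we prove
$$\kappa\max_{S\in\mathscr S}W_1(\mu_S,\nu_S)^{\gamma_S}\le d_{\rm val}(\mu,\nu)\le K\sum_{S\in\mathscr S}W_1(\mu_S,\nu_S).$$
The exponents $\gamma_S$ are defined algebraically, and none of them can be lowered. For solutions of problems with quadratic first-stage costs, $\gamma_S$ is replaced by $\gamma_S-1$, provided that one of the expected recourse functions has a Lipschitzian gradient.

Section 4 relates the exponents to the real zeros of a rational function built from the optimal bases, and evaluates them for specific models. Planar quadrilaterals $D$ already show three kinds of behaviour. A parallelogram reveals only two marginals. Any other trapezoid reveals the whole measure, with $\gamma=3$. A quadrilateral without parallel sides also reveals it, but with $\gamma=4$.

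We close with some comments on earlier work. The distance $d_{\rm val}$ is the minimal information distance of Rachev and Römisch [9], which underlies problem-based scenario generation [3]. This literature, including [12] and the recent paper [8], estimates in the forward direction. In one dimension, $d_{\rm val}$ is essentially the stop-loss distance, whose comparison with other metrics is classical [10]. If $D$ is a simplex, the measure is a mixed derivative of the expected recourse function, as is familiar in discrete choice theory (cf. [13]). Gorin and Koldobskii [2] used Fourier transforms to decide whether potentials of norms determine measures, and found that for the maximum norm the answer depends on the parity of the dimension. For the Euclidean norm, Hölder comparisons with $W_1$ are given in [7]. We know of no earlier sharp inverse estimate for general polyhedral recourse.

Our main analytic tool is Hörmander's regular fundamental solution [4]. Decomposing piecewise linear functions by means of their local germs is an idea also used in [6]. The rational function of section 4 appears in convex geometry [1,5] (see remark 4.2).

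## 2. Marginals determined by the recourse function

Let $W\in\mathbb R^{s\times N}$ have columns $w_1,\dots,w_N$, and let $q\in\mathbb R^N$. We assume throughout that $W(\mathbb R^N_+)=\mathbb R^s$ and that $D:=\{u:W^{\rm T}u\le q\}$ has interior points. Then $D$ is a polytope, and
$$h(z):=\min\{q^{\rm T}y:Wy=z,\ y\ge0\}=\max\{u^{\rm T}z:u\in D\}.$$
Let $\mathscr M_1$ denote the probability measures on $\mathbb R^s$ with finite first moment. The expected recourse function is
$$Q_\mu(x):=\int h(z-x)\,\mu({\rm d}z).$$
We use the same notation for signed and complex measures and for their densities.

Fix a nonempty compact convex set $C\subset\mathbb R^s$. For $c\in\mathbb R^s$ put
$$\phi_c(\mu):=\min_{x\in C}\{c^{\rm T}x+Q_\mu(x)\},\qquad \psi_c(\mu):=\mathop{\rm argmin}_{x\in\mathbb R^s}\{\tfrac12\|x\|^2+c^{\rm T}x+Q_\mu(x)\},$$
$$d_{\rm val}(\mu,\nu):=\sup_c|\phi_c(\mu)-\phi_c(\nu)|,\qquad d_{\rm sol}(\mu,\nu):=\sup_c\|\psi_c(\mu)-\psi_c(\nu)\|.$$
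Then
$$d_{\rm val}(\mu,\nu)=\max_{x\in C}|Q_\mu(x)-Q_\nu(x)|.\tag{2.1}$$
The inequality $\le$ is clear. For the converse, let $x\in C$ and $-c\in\partial Q_\nu(x)$. Then $Q_\nu(x)-Q_\mu(x)\le\phi_c(\nu)-\phi_c(\mu)$, and the roles of $\mu$ and $\nu$ can be exchanged.

Write $\ell_j(\xi):=w_j^{\rm T}\xi$. For a nonempty face $F$ of $D$, possibly $D$ itself, let $I(F)$ index the constraints active on all of $F$. The subspace parallel to $F$ is
$$S(F)=\{\xi:\ell_j(\xi)=0\text{ for }j\in I(F)\}.$$
Let $h_F$ be the support function of $F$, and let $F(z)$ be the face of $F$ on which $u\mapsto u^{\rm T}z$ is maximal. For fixed $z$ and all small $y$,
$$h_F(z+y)=h_F(z)+h_{F(z)}(y).\tag{2.2}$$

For a subspace $S\ne\{0\}$, let $\pi_S$ be the orthogonal projection onto $S$ and $\mu_S:=\mu\circ\pi_S^{-1}$. Put
$$J_S:=\{j:\ell_j\not\equiv0\text{ on }S\},\qquad L_S:=\prod_{j\in J_S}\ell_j.$$
By complete recourse, $|J_S|\ge\dim S+1\ge2$. Hence the differential operator $L_S(\partial)$ annihilates affine functions. Derivatives are taken in the sense of distributions. For a distribution $T$ on $S$, we write $T\circ\pi_S$ for $T\otimes1$ on $S\times S^\perp$.

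We define $\mathscr S$ as the family of *maximal subspaces $S\neq\{0\}$ with $L_S(\partial)h\ne0$*.

**LEMMA 2.1**

Let $S\neq\{0\}$ be a subspace of dimension $d$.

(a) If $F$ is a face with $S\not\subset S(F)$, then $L_S(\partial)h_F=0$.

(b) Let $f$ be a linear combination of functions $h_F$ with $S(F)=S$. Then $L_S(\partial)f=(P(\partial)\delta)\circ\pi_S$, where $P$ is a real polynomial on $S$ that is zero or homogeneous of degree $|J_S|-d-1$.

(c) If $P=0$ in (b), then $f$ is a linear combination of functions $h_{F'}$ with $S(F')\subsetneq S$.

*Proof*

(a) There is an index $j\in I(F)\cap J_S$. The function $\ell_j(\partial)h_F$ is the constant $q_j$, and any further factor of $L_S(\partial)$ annihilates it.

(b) Since $f-f\circ\pi_S$ is linear, $L_S(\partial)f=T\circ\pi_S$ for a distribution $T$ on $S$. If $z\in S\setminus\{0\}$ and $S(F)=S$, then $S(F(z))\subsetneq S$. By (2.2) and (a), $T$ vanishes near $z$. So $T$ is supported at the origin. It is homogeneous of degree $1-|J_S|$, which gives the assertion.

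(c) We have $f(\cdot+w)-f=\int_0^1(w^{\rm T}\nabla f)(\cdot+tw)\,{\rm d}t$. Hence the product of the difference operators with steps $\pi_Sw_j$, $j\in J_S$, annihilates $f$. This product is not the zero operator, since it does not annihilate $e^{\xi^{\rm T}z}$ when $\xi\in S$ and $L_S(\xi)\ne0$. After a translation and a normalization, we obtain an identity
$$f(y)=\sum_p a_pf(y+p)$$
with finitely many $p\in S\setminus\{0\}$. For small $y$, expand the right-hand side by (2.2). The constant terms cancel because $f(0)=0$. What remains is a combination of the functions $h_{F(p)}(y)$. By positive homogeneity, the resulting identity holds for all $y$. $\square$

**PROPOSITION 2.2**

The family $\mathscr S$ is finite and consists of subspaces parallel to faces of $D$. There are Lipschitzian functions $h_S$ on $S$ with
$$h=\sum_{S\in\mathscr S}h_S\circ\pi_S.\tag{2.3}$$
For each $S\in\mathscr S$ there is a homogeneous polynomial $P_S\ne0$ on $S$, of degree $|J_S|-\dim S-1$, such that
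$$L_S(\partial)Q_\sigma=(-1)^{\dim S+1}(P_S(\partial)\sigma_S)\circ\pi_S\tag{2.4}$$
for every finite complex measure $\sigma$ with finite first moment.

*Proof*

Start from $h=h_D$ and go through the nonzero subspaces parallel to faces in order of decreasing dimension. At each subspace, collect the terms $h_F$ belonging to it. If the polynomial of their sum is zero, replace the sum according to lemma 2.1(c). The result is
$$h=\text{linear function}+\sum_{T\in\mathscr T}f_T,$$
where $\mathscr T$ is a finite family of subspaces and each $f_T$ is as in lemma 2.1(b), with a nonzero polynomial $P_T$.

By lemma 2.1(a), $L_S(\partial)f_T=0$ unless $S\subset T$. Thus $L_S(\partial)h=0$ if $S$ lies in no member of $\mathscr T$. If $S$ is a maximal member of $\mathscr T$, then
$$L_S(\partial)h=(P_S(\partial)\delta)\circ\pi_S\ne0.$$
So $\mathscr S$ consists of the maximal members of $\mathscr T$. Reflecting the last identity and convolving with $\sigma$ gives (2.4).

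If $y$ is orthogonal to all members of $\mathscr S$, then $h(y)+h(-y)=0$. Since $D$ has interior points, $y=0$. Hence $\mathscr S$ spans $\mathbb R^s$, and every linear function is a sum of linear functions of the $\pi_Sz$. Each $f_T$ is, up to a linear function, a Lipschitzian function of one of the $\pi_Sz$. This proves (2.3). $\square$

**THEOREM 2.3**

There is a constant $K$ such that, for all $\mu,\nu\in\mathscr M_1$,
$$\sup_{x\in\mathbb R^s}|Q_\mu(x)-Q_\nu(x)|\le K\sum_{S\in\mathscr S}W_1(\mu_S,\nu_S).\tag{2.5}$$
Moreover, the following are equivalent:

1. $\mu_S=\nu_S$ for all $S\in\mathscr S$;
2. $Q_\mu=Q_\nu$;
3. $\psi_c(\mu)=\psi_c(\nu)$ for all $c\in\mathbb R^s$.

The mapping $\mu\mapsto Q_\mu$ is injective on $\mathscr M_1$ if and only if $\mathscr S=\{\mathbb R^s\}$.

*Proof*

Estimate (2.5) follows from (2.3) and the Kantorovich–Rubinstein theorem. Hence (1) implies (2), and (2) clearly implies (3).

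Assume (3). At a point $x$ where both functions are differentiable, the choice $c=-x-\nabla Q_\nu(x)$ shows that $\nabla Q_\mu(x)=\nabla Q_\nu(x)$. So $Q_\sigma$ is constant for $\sigma=\mu-\nu$. By (2.4), $P_S(i\xi)\hat\sigma_S(\xi)=0$ on $S$. Since $\hat\sigma_S$ is continuous and $P_S$ is nonzero on a dense set, $\sigma_S=0$. This proves (1).

If $\mathscr S\ne\{\mathbb R^s\}$, then $L_{\mathbb R^s}(\partial)h=0$. For any nonzero real test function $\beta$, the function $\tau=L_{\mathbb R^s}(\partial)\beta$ is nonzero, has integral zero and satisfies $Q_\tau=0$. Its normalized positive and negative parts show that injectivity fails. $\square$

*Remark 2.4*

For simple recourse, $\mathscr S$ consists of the coordinate axes, and (2.5) reflects the observation in remark 2.11 of [11].

If $D$ is centrally symmetric, then $h(-z)-h(z)$ is linear. Applying (2.4) to the unit mass at the origin shows that every $S\in\mathscr S$ has odd dimension. In particular, a symmetric model with an even number of rows never determines the measure. For the maximum norm, this agrees with [2].

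## 3. Inverse estimates for optimal values and optimal solutions

For a polynomial $P$ on $S$, put
$$\tilde P(\xi):=\Big(\sum_\alpha|\partial^\alpha P(\xi)|^2\Big)^{1/2}.$$
Regard $L_S$ as a polynomial on $S$. By lemma A.1 in the appendix, $\tilde L_S$ is comparable with $\prod_{j\in J_S}(1+|\ell_j|)$. The same lemma gives, for each $S\in\mathscr S$, a number $a>0$ and a rational number $\gamma_S$ such that
$$\max_{\xi\in S,\ \|\xi\|=t}\frac{\tilde L_S(\xi)}{\tilde P_S(\xi)}=a\,t^{\gamma_S}(1+o(1))\qquad(t\to\infty).\tag{3.1}$$
By lemma A.1(a), $\gamma_S$ depends only on the rational function $R_S:=P_S/L_S$. Moreover,
$$\dim S+1\le\gamma_S\le|J_S|\le N.\tag{3.2}$$
The lower bound follows by considering a ray on which $L_S\ne0$. The upper bound holds because $\tilde P_S$ is bounded away from zero.

Let $\mathbb B_r$ be the closed ball of radius $r>0$ about the origin. Below, $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $W$, $q$, $r$ and the sets $U$ and $C$. In the proofs we fix $S\in\mathscr S$ and omit the index $S$ from $L$, $P$, $J$, $\pi$ and $\gamma$.

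**PROPOSITION 3.1**

Let $U$ be an open ball about the origin containing $\mathbb B_r$, and let $k\in\{0,1\}$. For all probability measures $\mu,\nu$ supported in $\mathbb B_r$, all $S\in\mathscr S$ and all $b\in\mathbb R$,
$$W_1(\mu_S,\nu_S)\le K\,\|Q_\mu-Q_\nu-b\|_{H^k(U)}^{1/(\gamma_S-k)},$$
where $H^k$ is the $L_2$-Sobolev space of order $k$.

*Proof*

Put $\sigma=\mu-\nu$, $\Phi=Q_\sigma-b$ and $\varepsilon=\|\Phi\|_{H^k(U)}$.

In a first step, we estimate $P(\partial)\sigma_S$. Choose $\chi\in C_c^\infty(U)$ such that $\int_{S^\perp}\chi(y+y')\,{\rm d}y'=1$ for all $y\in S$ near $S\cap\mathbb B_r$. A product of a cutoff function on $S$ and a concentrated density on $S^\perp$ will do; if $S=\mathbb R^s$, take a cutoff function.

Write $L^I:=\prod_{j\in I}\ell_j$, and let $\eta\in C_c^\infty(S)$. The distribution $P(\partial)\sigma_S$ is supported in $S\cap\mathbb B_r$. So (2.4) and the product rule give
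$$\langle P(\partial)\sigma_S,\eta\rangle=\pm\int\Phi\,L(\partial)\big(\chi\cdot\eta\circ\pi\big)\,{\rm d}z=\pm\sum_{I\subset J}\int_Sv_I\,L^I(\partial)\eta\,{\rm d}y,$$
where
$$v_I(y):=\int_{S^\perp}\big(\Phi\,L^{J\setminus I}(\partial)\chi\big)(y+y')\,{\rm d}y'.$$
We have $\|v_I\|_{H^k(S)}\le K\varepsilon$, and $|L^I|\le K\tilde L$ on $S$. By Plancherel's theorem,
$$|\langle P(\partial)\sigma_S,\eta\rangle|\le K\varepsilon\,\big\|(1+\|\xi\|)^{-k}\tilde L\,\hat\eta\big\|_{L_2(S)}.\tag{3.3}$$

In a second step, we remove the operator $P(\partial)$. Let $\Gamma$ be the fundamental solution of $P(-\partial)$ on $S$ given by lemma A.2. Let $\chi_0\in C_c^\infty(S)$ be equal to one near $S\cap\mathbb B_{2r+2}$. Given $\theta\in C_c^\infty(S)$ with support in $\mathbb B_{r+1}$, put $\eta:=(\chi_0\Gamma)*\theta$. Then $\eta=\Gamma*\theta$ on $S\cap\mathbb B_{r+1}$, so $P(-\partial)\eta=\theta$ near the support of $\sigma_S$. Also $|\hat\eta|\le K|\hat\theta|/\tilde P$. From (3.3) and (3.1) we obtain
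$$|\langle\sigma_S,\theta\rangle|=|\langle P(\partial)\sigma_S,\eta\rangle|\le K\varepsilon\,\|\theta\|_{H^{\gamma-k}(S)}.\tag{3.4}$$

Finally, let $f$ be 1-Lipschitzian on $S$ with $f(0)=0$. Multiplication by a fixed cutoff function gives a function $f_0$ that equals $f$ on $S\cap\mathbb B_r$ and is supported in $\mathbb B_{r+1/2}$. Its Lipschitz modulus and its $H^1$-norm are at most $K$.

Let $\theta$ be the convolution of $f_0$ with a standard mollifier of radius $1/t$, where $t\ge2$. Since $\gamma-k\ge1$,
$$\sup|\theta-f_0|\le K/t,\qquad\|\theta\|_{H^{\gamma-k}(S)}\le Kt^{\gamma-k-1}.$$
By (3.4) and the Kantorovich–Rubinstein theorem,
$$W_1(\mu_S,\nu_S)\le K\big(t^{-1}+\varepsilon t^{\gamma-k-1}\big).$$
Take $t=\varepsilon^{-1/(\gamma-k)}$, or let $t\to\infty$ if $\varepsilon=0$. If this value of $t$ is below 2, the assertion follows from $W_1(\mu_S,\nu_S)\le2r$. $\square$

The next result provides matching examples for every model.

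**PROPOSITION 3.2**

Let $\mu$ be the uniform distribution on $\mathbb B_r$, and let $S\in\mathscr S$. For every sufficiently large $t$ there is a probability measure $\nu$ with $\frac12\mu\le\nu\le\frac32\mu$ such that
$$W_1(\mu_S,\nu_S)\ge\frac{\kappa}{t},\qquad\sup_{\mathbb R^s}|Q_\mu-Q_\nu|\le Kt^{-\gamma_S},\qquad\sup_{\mathbb R^s}\|\nabla(Q_\mu-Q_\nu)\|\le Kt^{1-\gamma_S}.$$

*Proof*

Let $\xi\in S$ attain the maximum in (3.1). Fix a smooth probability density $\beta$ supported in $\mathbb B_r$, and put
$$\tau(z):=\frac{L(\partial)\big(e^{i\xi^{\rm T}z}\beta(z)\big)}{\tilde L(\xi)}=\frac{e^{i\xi^{\rm T}z}}{\tilde L(\xi)}\prod_{j\in J}\big(i\ell_j(\xi)+\ell_j(\partial)\big)\beta(z).$$
Then $|\tau|\le K$ and $\int\tau=0$. Let $\beta_S$ be the marginal density of $\beta$ on $S$, and write $y=\pi x$. Derivatives commute with convolution, so (2.4) gives
$$Q_\tau(x)=\pm\frac{e^{i\xi^{\rm T}y}}{\tilde L(\xi)}\sum_\alpha\frac{(\partial^\alpha P)(i\xi)}{\alpha!}\,\partial^\alpha\beta_S(y).$$
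By homogeneity, $|(\partial^\alpha P)(i\xi)|\le\tilde P(\xi)$. Thus $|Q_\tau|\le Kt^{-\gamma}$ and $\|\nabla Q_\tau\|\le Kt^{1-\gamma}$.

Choose $r_0>0$ such that $|\hat\beta|\ge1/2$ on $\mathbb B_{r_0}$. For a small $\kappa$ independent of $\xi$, the strips
$$\{\omega\in S:|\ell_j(\xi+\omega)|<\kappa\},\qquad j\in J,$$
have too little volume to cover $S\cap\mathbb B_{r_0}$. Take an uncovered point $\omega$ of this ball. With a smaller $\kappa$, we then have $|\ell_j(\xi+\omega)|\ge\kappa(1+|\ell_j(\xi)|)$ for all $j\in J$. Therefore
$$|\hat\tau(\xi+\omega)|=\frac{|L(\xi+\omega)|\,|\hat\beta(\omega)|}{\tilde L(\xi)}\ge\kappa.$$
One of the functions ${\rm Re}\,\tau$ and ${\rm Im}\,\tau$, say $\tau'$, satisfies the same bound with $\kappa/2$.

Put $\nu({\rm d}z):=\mu({\rm d}z)+\kappa'\tau'(z)\,{\rm d}z$ with a sufficiently small constant $\kappa'>0$. The function $e^{-i(\xi+\omega)^{\rm T}z}$ depends only on $\pi z$ and has Lipschitz modulus at most $t+r_0$. Integrating it against $\nu-\mu$ gives the lower bound for $W_1(\mu_S,\nu_S)$. $\square$

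We can now state the main results.

**THEOREM 3.3**

Let $\mathbb B_r$ lie in the interior of $C$, and let $S\in\mathscr S$. Then
$$W_1(\mu_S,\nu_S)\le K\,d_{\rm val}(\mu,\nu)^{1/\gamma_S}$$
for all probability measures $\mu,\nu$ supported in $\mathbb B_r$. The estimate fails for every larger exponent, even if $\mu$ is uniform on $\mathbb B_r$ and $\frac12\mu\le\nu\le\frac32\mu$.

*Proof*

Apply proposition 3.1 with $k=0$ and $U\subset C$, and use (2.1). An estimate with exponent $\alpha$, applied to the measures of proposition 3.2, gives $\kappa/t\le Kt^{-\alpha\gamma}$ for all large $t$. Hence $\alpha\le1/\gamma$. $\square$

**THEOREM 3.4**

Let $\mu,\nu$ be probability measures supported in $\mathbb B_r$, and suppose that $Q_\mu$ has a Lipschitzian gradient on $\mathbb R^s$ with modulus $\Lambda$. This holds for some $\Lambda$ if $\mu$ has a bounded density. Then, for each $S\in\mathscr S$,
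$$W_1(\mu_S,\nu_S)\le K\big((1+\Lambda)\,d_{\rm sol}(\mu,\nu)\big)^{1/(\gamma_S-1)}.$$
The exponent cannot be increased, even if $\mu$ is uniform on $\mathbb B_r$ and $\frac12\mu\le\nu\le\frac32\mu$.

*Proof*

If $\mu$ has a density, then $\nabla Q_\mu(x)=-\sum_vv\,\mu(x+\Sigma_v)$, where $\Sigma_v$ is the normal cone of $D$ at the vertex $v$. A shift by $y$ changes each cone only within finitely many strips of width at most $\|y\|$. So a bounded density on $\mathbb B_r$ makes the gradient Lipschitzian.

Put $\Phi=Q_\mu-Q_\nu$, and let $Q_\nu$ be differentiable at $x$. For $c=-x-\nabla Q_\nu(x)$ we have $x=\psi_c(\nu)$. The point $x'=\psi_c(\mu)$ satisfies
$$x'+\nabla Q_\mu(x')=x+\nabla Q_\nu(x).$$
Consequently,
$$\|\nabla\Phi(x)\|\le(1+\Lambda)\|x-x'\|\le(1+\Lambda)\,d_{\rm sol}(\mu,\nu).$$
This holds for almost all $x$. Now apply proposition 3.1 with $k=1$, $b=\Phi(0)$ and $U$ of radius $r+1$.

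For sharpness, let $c$ be arbitrary, $x=\psi_c(\nu)$ and $x'=\psi_c(\mu)$. Adding the quadratic growth inequalities of the two objectives gives
$$\|x-x'\|^2\le\Phi(x)-\Phi(x').\tag{3.5}$$
Hence $d_{\rm sol}(\mu,\nu)$ is at most the Lipschitz modulus of $\Phi$, and proposition 3.2 completes the proof. $\square$

*Remark 3.5*

By (3.5) and (2.5), $d_{\rm sol}(\mu,\nu)\le KW_1(\mu,\nu)^{1/2}$. This is the forward estimate of theorem 2.7 in [11] for the present objectives. If $\mathscr S=\{\mathbb R^s\}$, the assumptions of theorem 3.4 therefore give, with $\gamma=\gamma_{\mathbb R^s}$,
$$\frac{\kappa}{1+\Lambda}\,W_1(\mu,\nu)^{\gamma-1}\le d_{\rm sol}(\mu,\nu)\le K\,W_1(\mu,\nu)^{1/2}.$$

Bounded supports can be replaced by a moment condition. We do not claim that the resulting exponent is optimal, but it tends to the optimal value $1/\gamma_S$ as $p\to\infty$.

**COROLLARY 3.6**

Let $S\in\mathscr S$ and $p>\gamma_S$. Let $\mu,\nu$ have $p$th absolute moments at most $M$, and suppose that $\varepsilon:=\sup_{\mathbb R^s}|Q_\mu-Q_\nu|\le1$. Then
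$$W_1(\mu_S,\nu_S)\le K\,\varepsilon^{(p-\gamma_S)/(\gamma_S(p-1))},$$
where $K$ depends only on $W$, $q$, $p$ and $M$.

*Proof*

By theorem 2.3 we may assume $\varepsilon>0$. Projecting the measures onto $\mathbb B_r$ moves each of them by at most $Mr^{1-p}$ in $W_1$. It therefore changes their recourse functions by at most $Kr^{1-p}$. Since $h$ is positively homogeneous, the constant in theorem 3.3 for $C=\mathbb B_{2r}$ scales as $r^{1-1/\gamma}$. Thus, with $K$ independent of $r$,
$$W_1(\mu_S,\nu_S)\le Kr^{1-p}+Kr^{1-1/\gamma}(\varepsilon+r^{1-p})^{1/\gamma}.$$
Choose $r^{1-p}=\varepsilon$. $\square$

## 4. The exponent for specific recourse models

From now on, we assume that $W$ has no zero column and put $L:=\prod_{j=1}^N\ell_j$. By lemma 2.1(b), $L(\partial)h=P(\partial)\delta$, where $P$ is zero or homogeneous of degree $N-s-1$. We call $R:=P/L$ the *symbol* of $D$.

By theorem 2.3, the whole measure is determined if and only if $R\ne0$. In that case we write $\gamma:=\gamma_{\mathbb R^s}$. Off the hyperplanes $\ell_j=0$ we have $\hat h(\xi)=R(i\xi)$. So the symbol depends only on $D$ and is additive under Minkowski sums. For $s\ge2$, a segment contributes nothing to it, because the Fourier transform of its support function is supported on a line.

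**PROPOSITION 4.1**

Let $\mathscr B$ be a family of dual feasible bases of $W$ whose cones $W_B(\mathbb R^s_+)$ cover $\mathbb R^s$ and have disjoint interiors. Then
$$R(\xi)=\sum_{B\in\mathscr B}\frac{|\det W_B|}{\prod_{j\in B}\ell_j(\xi)}\sum_{j\in B}\frac{q_j}{\ell_j(\xi)}.$$

*Proof*

Such a family is obtained by triangulating the normal cones of $D$. On the cone of $B$ we have $h(W_By)=\sum_{j\in B}q_jy_j$. Away from $\omega=0$, the functions $1_{\{y\ge0\}}$ and $y\,1_{\{y\ge0\}}$ on $\mathbb R$ have Fourier transforms $(i\omega)^{-1}$ and $(i\omega)^{-2}$. Take tensor products, change variables and sum over $B$. $\square$

*Remark 4.2*

Up to sign, $R$ is the term of degree $-s-1$ in the expansion at infinity of the canonical form of $D$. Accordingly, $P$ corresponds to the top-degree part of the adjoint polynomial of $D$. This term and its vanishing are studied in [1]. Lemma 4.4 below is a counterpart at infinity of the interpolation property of adjoints in [5]. We use no results from these papers.

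**PROPOSITION 4.3**

Let $S\in\mathscr S$ have dimension $d$, and write $R_S=P_0/L_0$ in lowest terms. Let $k$ be the largest multiplicity of a zero of $P_0$ in $S\setminus\{0\}$. Let $k'$ be the largest multiplicity of such a zero at which $L_0\ne0$. In either case, the number is 0 if there is no such zero. Then
$$d+1+k'\le\gamma_S\le d+1+k.$$
If $d\le2$, then $\gamma_S=d+1+k$.

*Proof*

We have $\deg L_0-\deg P_0=d+1$. At each point of the unit sphere, some derivative of $P_0$ of order at most $k$ is nonzero. By compactness and homogeneity, $\tilde P_0(\xi)\ge\kappa\|\xi\|^{\deg P_0-k}$ for $\|\xi\|\ge1$. This gives the upper bound.

Take a ray on which $L_0\ne0$ and $P_0$ has multiplicity $k'$. Along it, $\tilde P_0\le K\|\xi\|^{\deg P_0-k'}$ and $\tilde L_0\ge\kappa\|\xi\|^{\deg L_0}$ for $\|\xi\|\ge1$. This gives the lower bound.

For $d\le2$, coprime forms have no common zero except the origin, so $k=k'$. $\square$

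We say that $W$ is *in general position* if any $s$ of its columns are linearly independent. In that case, every face $F$ of positive dimension satisfies $|I(F)|=s-\dim F$.

**LEMMA 4.4**

Let $s\ge2$ and let $W$ be in general position. Let $I$ be a set of $s-1$ indices, and let $e$ be a unit vector with $\ell_j(e)=0$ for $j\in I$. Then $P(e)\ne0$ if and only if $I=I(E)$ for an edge $E$ of $D$.

*Proof*

Put $S=\mathbb Re$, so that $J_S$ is the complement of $I$. Let $T:=L_S(\partial)h$, and let $\Sigma\subset e^\perp$ be the simplicial cone generated by the $w_j$, $j\in I$.

Every $z$ lies in the cone generated by the $w_j$ with $j\in I(D(z))$. By (2.2) and lemma 2.1(a), $T$ vanishes near $z$ unless $I(D(z))\subset I$. Hence $T$ is supported in $\Sigma$. Writing $z=y+te$ with $y\in e^\perp$, we have
$$T=\sum_kT_k(y)\otimes\delta^{(k)}(t),$$
where the $T_k$ are supported in $\Sigma$.

The operator $L^I(\partial)=\prod_{j\in I}\ell_j(\partial)$ acts only on $y$, and $L^I(\partial)T=P(\partial)\delta$. Comparing coefficients for $k=N-s-1$ gives
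$$L^I(\partial)T_k=P(e)\,\delta(y).$$
A nonzero distribution annihilated by a directional derivative has a line in its support. Since $\Sigma$ contains no line, $L^I(\partial)$ is injective on distributions supported in $\Sigma$. It follows that $T_k$ is a fixed positive multiple of $P(e)1_\Sigma$.

Let $z$ be in the relative interior of $\Sigma$. Then $I(D(z))\subset I$ forces $I(D(z))=I$, in which case $D(z)$ is an edge. So if $I$ belongs to no edge, $T$ vanishes near $z$, and $P(e)=0$.

If $I=I(E)$, then $D(z)=E$. Near $z$, the function $h$ is the sum of an affine function and $|E|\max\{t,0\}$, where $|E|$ is the length of $E$. Hence $T_k=|E|L_S(e)\ne0$ there, and $P(e)\ne0$. $\square$

Recourse matrices with $s+1$ columns are singled out in remark 2.8 of [11]. The next theorem shows that, for $s\ge3$ and in general position, they are the only ones with the best possible exponent, apart from redundant columns.

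**THEOREM 4.5**

Let $s\ge2$ and let $W$ be in general position. Then $Q_\mu$ determines $\mu\in\mathscr M_1$, and $\gamma$ is at most the number of facets of $D$. If $D$ is a simplex, then $\gamma=s+1$. If $s\ge3$ and $D$ is not a simplex, then $\gamma\ge s+2$.

*Proof*

Delete the columns that define no facet. This does not change $D$, and afterwards $D$ has $N$ facets. Every facet contains an edge, so by lemma 4.4, $P$ does not vanish identically on any hyperplane $\ell_j=0$. Thus $P\ne0$, and $P/L$ is in lowest terms. The first assertions follow from theorem 2.3 and (3.2).

Now let $s\ge3$ and $N\ge s+2$, and suppose that $\gamma<s+2$. By proposition 4.3, all real zeros of $P$ lie on the hyperplanes $\ell_j=0$. So $P$ has constant sign on each chamber of this arrangement. It is nonzero somewhere on each wall, so adjacent chambers carry the same sign. Hence $P$ is semidefinite.

Put $n:=N-s+3\ge5$. Then $\deg P=n-4$, and $n$ is even.

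Let $F$ be a two-dimensional face with $m$ edges. The $n-1$ forms $\ell_j$ with $j\notin I(F)$ vanish on distinct lines of the plane $S(F)$. By lemma 4.4, $P$ is nonzero on $m$ of these lines and zero on the others. The zeros of a semidefinite binary form are at least double. Therefore $2(n-1-m)\le n-4$, that is,
$$m\ge(n+2)/2.$$

A three-dimensional face $G$ of $D$ has $f\le n$ facets, and by Euler's formula it has at most $3f-6$ edges. Averaging $m$ over its facets gives
$$\frac{n+2}{2}\le6-\frac{12}{f}\le6-\frac{12}{n}.$$
This implies $(n-4)(n-6)\le0$, so $n=6$. Equality then holds throughout. Hence every three-dimensional face has six facets, all of them quadrilaterals. These facets form three pairs, the members of each pair having no common edge.

Now $P$ is a semidefinite quadratic form. Its zero set is a subspace covered by the hyperplanes, so it lies in one of them, say $\ell_j=0$. Choose a three-dimensional face $G$ with $j\notin I(G)$; any such face through a vertex at which $j$ is inactive will do. Choose one of the three pairs of facets of $G$, given by indices $i,i'$ different from $j$.

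The set $I=I(G)\cup\{i,i'\}$ belongs to no edge. By lemma 4.4, the corresponding vector $e$ satisfies $P(e)=0$, and hence $\ell_j(e)=0$. So $s$ columns of $W$ are orthogonal to $e$, which contradicts general position. $\square$

*Remark 4.6*

Let $s=2$. If $D$ is a quadrilateral without parallel sides, then $P$ is linear and $P/L$ is in lowest terms, so $\gamma=4$. A trapezoid that is not a parallelogram is the sum of a triangle and a segment, so $\gamma=3$. A parallelogram corresponds to simple recourse after a linear change of coordinates.

For a regular pentagon, $P$ is a nonzero quadratic form invariant under rotation by $2\pi/5$. It is thus a multiple of $\|\xi\|^2$, and $\gamma=3$. So the restriction $s\ge3$ in the last assertion of theorem 4.5 is necessary.

Finally, we show that recourse models are flexible enough to produce arbitrarily large exponents, as well as fractional ones.

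**PROPOSITION 4.7**

Let $s\ge2$, and let $\lambda_1,\dots,\lambda_M$, $M\ge s+1$, be linear forms on $\mathbb R^s$, any $s$ of which are independent. Let $P_0\ne0$ be a real homogeneous polynomial of degree $M-s-1$. Then $P_0/(\lambda_1\cdots\lambda_M)$ is the symbol of a complete recourse model whose dual feasible set has interior points.

*Proof*

The products of $k$ distinct forms $\lambda_j$ span the homogeneous polynomials of degree $k$, for $k\le M-s$. This follows by induction on $k$, because at each step the forms not yet used span all linear forms. Hence the given function is a linear combination of the functions $1/\prod_{j\in I}\lambda_j$ with $|I|=s+1$.

After suitable sign changes, the forms indexed by $I$ span positively. They are then the facet normals of a simplex $\Delta_I$. By theorem 4.5, its symbol is a nonzero multiple of $1/\prod_{j\in I}\lambda_j$. So the given function is the symbol of a linear combination $f$ of the support functions of these simplices.

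Let $h_Z$ be the support function of the Minkowski sum of all their edges. Its symbol is zero. The function $f$ is linear on each cone of linearity of $h_Z$, and the slope of $h_Z$ jumps upward across every wall between these cones. For large $a$, the function $f+ah_Z$ is therefore convex, and it is positive away from the origin. It is thus the support function of a polytope with interior points. A description of this polytope by inequalities provides $W$ and $q$. $\square$

**COROLLARY 4.8**

For $s\ge2$, every integer greater than $s$ occurs as $\gamma$ in a model that determines the whole measure. For $s\ge3$, so does $s+3-1/b$ for every integer $b\ge2$.

*Proof*

For the first assertion, take $P_0=\lambda_0^k$, where $\lambda_0$ is a nonzero linear form proportional to none of the $\lambda_j$. Proposition 4.3 gives $\gamma=s+1+k$.

For the second, let $M=2b+s+1$ and $\lambda_1(\xi)=\xi_1$. Choose the other forms so that they do not vanish on the $\xi_s$-axis. Put $L_0=\lambda_1\cdots\lambda_M$ and
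$$P_0(\xi):=\xi_1^{2b}+\xi_s^{2b-2}\rho+\rho^b,\qquad\rho:=\xi_2^2+\dots+\xi_{s-1}^2.$$
The real zeros of $P_0$ form the $\xi_s$-axis. Let $t=\|\xi\|\ge1$. Outside a narrow double cone about this axis, $\tilde L_0/\tilde P_0\le Kt^{s+1}$.

Inside the cone, $\tilde L_0$ is comparable with $(1+|\xi_1|)t^{M-1}$. Since $P_0\ge\xi_1^{2b}$ and $\partial_2^2P_0\ge2\xi_s^{2b-2}$, we obtain
$$\frac{\tilde L_0}{\tilde P_0}\le K\,\frac{(1+|\xi_1|)\,t^{2b+s}}{\xi_1^{2b}+t^{2b-2}}\le Kt^{s+3-1/b}.$$
At the points $(t^{1-1/b},0,\dots,0,t)$, the polynomial $P_0$ and all its derivatives are $O(t^{2b-2})$. So this order of growth is attained. $\square$

## Appendix

We record the facts on polynomials and differential operators used above. The notation $\tilde P$ is that of section 3.

**LEMMA A.1**

Let $P_1,P_2$ be nonzero polynomials on $\mathbb R^d$.

(a) The function $\tilde P_1$ is bounded away from zero, and $\widetilde{P_1P_2}/(\tilde P_1\tilde P_2)$ lies between two positive constants.

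(b) There are $a>0$ and a rational number $\gamma$ such that
$$\max_{\|\xi\|=t}\tilde P_1(\xi)/\tilde P_2(\xi)=a\,t^\gamma(1+o(1))\qquad(t\to\infty).$$

*Proof*

Some derivative of $P_1$ is a nonzero constant. Furthermore, $\tilde P(\xi)$ is a fixed norm of the polynomial $P(\xi+\cdot)$. For nonzero polynomials of bounded degree, the ratio $\|p_1p_2\|/(\|p_1\|\,\|p_2\|)$ lies between two positive constants by compactness. This proves (a).

The maximum in (b) is a positive semialgebraic function of $t$ by the Tarski–Seidenberg theorem. It therefore has a Puiseux expansion at infinity (cf. appendix A.2 in [4]). $\square$

The following is theorem 10.2.1 in [4], specialized to homogeneous polynomials.

**LEMMA A.2**

Let $P\ne0$ be a homogeneous polynomial on $\mathbb R^d$. There is a distribution $\Gamma$ with $P(-\partial)\Gamma=\delta$ such that $\tilde P\cdot\widehat{\chi\Gamma}$ is bounded for every $\chi\in C_c^\infty(\mathbb R^d)$.
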